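# The Exact Rate of Conjugate Gradient Methods That Use a Fraction of the Dai–Yuan Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Yuan proved that a conjugate gradient method converges globally if the ratio $r_k$ of its scalar $\beta_k$ to the Dai–Yuan scalar stays in a certain interval with right endpoint 1. We ask how the speed depends on this ratio. On a strictly convex quadratic with condition number $\kappa>1$ and exact line searches, any ratios $r_k\in[r,1]$ with $r\ge0$ reduce the error by a factor $\varepsilon\le 1/2$ in $O((\sqrt\kappa+(1-r)\kappa)\log(1/\varepsilon))$ iterations. If $r_k\equiv r\in(0,1)$ and the initial gradient has components in both extreme eigenspaces, the method tends to a heavy-ball iteration. Its asymptotic rate is then exactly the root $\rho\in(0,1)$ of $(1+\rho)(1+r\rho)=\kappa(1-\rho)(1-r\rho)$, which joins the Kantorovich rate to the Chebyshev rate. If such a method converges to a nondegenerate minimizer of a $C^2$ function, with asymptotically exact Wolfe line searches, its rate exists and belongs to an explicit finite set. For $r>1$ and exact line searches, the method fails on every strictly convex quadratic unless it terminates at the first step.

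**Keywords:** unconstrained optimization, conjugate gradient method, rate of convergence, line search, heavy-ball method

**AMS subject classification:** 49M37, 65F10, 65K05, 90C30

## 1. Introduction

In [7], Dai and Yuan measured the scalar $\beta_k$ of a conjugate gradient method against the scalar of their method [6], and found the interval of ratios that guarantees global convergence. Their theorem treats all ratios in the interval alike. This paper determines how the speed varies over the nonnegative part of the interval, and what happens on a typical quadratic outside it.

To minimize a smooth function $f$ on $\mathbb R^n$ with gradient $g$, we use the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.1}$$

which stops if $g_k=0$. With $y_{k-1}=g_k-g_{k-1}$, the Dai–Yuan and Hestenes–Stiefel [14] scalars and the ratio $r_k$ are given by

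$$\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k=r_k\beta_k^{DY}.\tag{1.2}$$

Put $l_k=g_{k+1}^Td_k/g_k^Td_k$. The weak Wolfe conditions are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\qquad l_k\le\sigma,\tag{1.3}$$

where $0<\delta<\sigma<1$. The strong conditions also require $l_k\ge-\sigma$. For an exact line search $l_k=0$, and $\beta_k^{DY}$ is then the Fletcher–Reeves scalar.

Suppose that $f$ is bounded below on the initial level set and that $g$ is Lipschitz continuous near this set. Theorem 2.3 of [7] states that (1.3) and

$$r_k\in[-c,1],\qquad c=\frac{1-\sigma}{1+\sigma},\tag{1.4}$$

give descent directions and, unless the method stops, $\liminf\|g_k\|=0$. Examples in [5,7] show that neither endpoint can be moved. Ratios below 1 are produced by the hybrid methods of [7,11]. Fixed fractions have also been used in vector optimization [15]; see [16] for the present state of that theory.

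On a convex quadratic with exact line searches, two ratios are well understood. The ratio 1 gives the linear conjugate gradient method, which terminates and obeys the Chebyshev bound. The ratio 0 gives steepest descent. Akaike [1] proved that it ends up zigzagging between the two extreme eigenspaces, at a rate that depends on the starting point and is at most the Kantorovich rate.

The methods between these two have mainly been studied through restarts. Forsythe [10] conjectured that restarted conjugate gradients also settle into a two-cycle, but Colbrook, Stepaniants and Townsend [3] recently showed that this can fail when the restart length is at least four. Powell [19] showed that an arbitrary first direction leads either to termination or to merely linear convergence. For an intermediate ratio, the only estimates known to us go through the angle between $d_k$ and $-g_k$. Das Gupta et al. [8] give a refined analysis of this kind for the Fletcher–Reeves method, but such an analysis cannot yield a rate better than that of steepest descent.

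For $r\in[0,1]$ and $\kappa\ge1$, let $\rho(r,\kappa)$ be the unique root in $[0,1)$ of

$$\frac{(1+\rho)(1+r\rho)}{(1-\rho)(1-r\rho)}=\kappa.\tag{1.5}$$

It increases with $\kappa$, and

$$\rho(0,\kappa)=\frac{\kappa-1}{\kappa+1},\qquad \rho(1,\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Our main result concerns a fixed ratio $r\in(0,1)$ on a strictly convex quadratic with exact line searches. We prove that $\rho(r,\kappa)$ is the actual asymptotic rate from every starting point whose gradient has components in both extreme eigenspaces. Thus the starting point is forgotten, in contrast to the case $r=0$, and finite termination is lost, in contrast to the case $r=1$. Limits that do not depend on the starting point are known for some gradient methods without memory [4,13]. We know of no earlier result of this kind for the family (1.2).

Section 2 gives an iteration bound on quadratics for arbitrary ratios in $[r,1]$. Section 3 introduces a monotone quantity and uses it to find the possible local rates for $C^2$ functions. The main result is proved in section 4. Section 5 treats ratios outside (1.4), and the last section lists what remains open.

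## 2. Methods with ratios in $[r,1]$

After a translation, a strictly convex quadratic takes the following form.

**Assumption 2.1.** $f(x)=\frac12x^TAx$, where $A$ is symmetric with eigenvalues in $[\mu,L]$, $\mu>0$, and $\kappa=L/\mu$. The line search is exact.

In this case $g_k^Td_k=-\|g_k\|^2$. We write $\|x\|_A^2=x^TAx$ and

$$G_k=\|g_k\|^2,\qquad E_k=\|x_k\|_A^2=2f(x_k),\qquad p_k=d_k/G_k,\qquad a_k=\alpha_kG_k.$$

With $r_1=0$ and $p_0=0$, the method becomes

$$p_k=r_kp_{k-1}-g_k/G_k,\qquad x_{k+1}=x_k+a_kp_k,\tag{2.1}$$

and we have

$$g_k^Tp_k=-1,\qquad g_{k+1}^Tp_k=0,\qquad a_k=\frac1{p_k^TAp_k}=E_k-E_{k+1}.\tag{2.2}$$

The loss of orthogonality between successive gradients is described by

$$w_k=-\frac{g_{k+1}^Tg_k}{a_k},\qquad m_k=\frac{G_k}{a_{k-1}}.$$

**Lemma 2.2.** *Under assumption 2.1, for any real ratios, $w_1=0$. If $k\ge2$ and $g_k\ne0$, then*

$$-G_k\,p_k^TAp_{k-1}=w_{k-1}+(1-r_k)m_k,\qquad w_k=r_k\big(w_{k-1}+(1-r_k)m_k\big).\tag{2.3}$$

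*If all ratios lie in $[0,1]$, then $w_k\ge0$ and $G_k\le La_k$.*

*Proof.* We have $w_1=0$ because $g_2^Td_1=0$. By (2.1) and (2.2),

$$a_{k-1}p_k^TAp_{k-1}=p_k^T(g_k-g_{k-1})=-1+r_k+g_k^Tg_{k-1}/G_k,$$

which is the first identity. The second follows from the first and

$$g_{k+1}^Tg_k=G_k\,g_{k+1}^T(r_kp_{k-1}-p_k)=r_kG_ka_k\,p_k^TAp_{k-1}.$$

For ratios in $[0,1]$, induction gives $w_k\ge0$ and $p_k^TAp_{k-1}\le0$. Hence

$$L/G_k\ge\|g_k/G_k\|_A^2=\|p_k-r_kp_{k-1}\|_A^2\ge\|p_k\|_A^2=1/a_k.\qquad\square$$

We next follow a single spectral component. For $\lambda>0$, define $\gamma_1=1$, $\pi_0=0$ and

$$\pi_k=r_k\pi_{k-1}-\gamma_k/G_k,\qquad \gamma_{k+1}=\gamma_k+\lambda a_k\pi_k.\tag{2.4}$$

If $Av=\lambda v$, then $v^Tg_k=\gamma_kv^Tg_1$. Put $h_0=U_0=0$, $h_k=r_kh_{k-1}+\gamma_kg_k/G_k$, and

$$U_k=\gamma_kAp_k-\lambda\pi_kg_k=\gamma_{k+1}Ap_k-\lambda\pi_kg_{k+1}=\frac{\gamma_kg_{k+1}-\gamma_{k+1}g_k}{a_k}.\tag{2.5}$$

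The three expressions agree by (2.1) and (2.4). The first two give

$$U_k=r_kU_{k-1}+(\lambda I-A)\gamma_kg_k/G_k.$$

Therefore $U_k=(\lambda I-A)h_k$, an identity of Christoffel–Darboux type. For $B=I$ or $B=A^{-1}$ the matrix $B(\lambda I-A)$ is symmetric, and so

$$h_k^TBU_k-r_k^2h_{k-1}^TBU_{k-1}=\frac{\gamma_k}{G_k}\,g_k^TB(U_k+r_kU_{k-1}).\tag{2.6}$$

For the linear conjugate gradient method, the next lemma is a known consequence of the Gauss–Radau error bound [12,17]. The usual proofs rest on the orthogonality of the gradients, which is not available here.

**Lemma 2.3.** *Suppose that assumption 2.1 holds, that all ratios lie in $[0,1]$, and that $\lambda=\mu$. If $g_{k+1}\ne0$, then $0<\gamma_{k+1}<\gamma_k$ and*

$$\mu E_{k+1}\sum_{j=1}^k\frac{r_{j+1}\cdots r_k}{G_j}\le1.\tag{2.7}$$

*Proof.* Define

$$K_k=h_k^T(I-\mu A^{-1})h_k+\mu E_{k+1}\pi_k^2,\qquad Z_k=-\gamma_{k+1}\pi_k.$$

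Both terms of $K_k$ are nonnegative. By (2.2) and (2.5),

$$x_k^TU_k=-\gamma_k-\mu\pi_kE_k,\qquad x_k^TU_{k-1}=-\mu\pi_{k-1}E_k.$$

Insert these in (2.6) with $B=A^{-1}$, and use $\gamma_k/G_k=r_k\pi_{k-1}-\pi_k$. This gives

$$K_k-r_k^2K_{k-1}=\gamma_k^2/G_k-\mu a_k\pi_k^2.$$

By (2.4), the right side also equals $Z_k-r_kZ_{k-1}$. Thus

$$Z_k-K_k=r_k(Z_{k-1}-K_{k-1})+r_k(1-r_k)K_{k-1}.\tag{2.8}$$

Since $Z_0=K_0=0$, it follows that $Z_k\ge K_k\ge\mu E_{k+1}\pi_k^2$.

If $\gamma_k>0$ and $\pi_{k-1}\le0$, then $\pi_k<0$, and we conclude that

$$\gamma_k>\gamma_{k+1}\ge\mu E_{k+1}|\pi_k|>0.$$

By induction this holds at every step before termination. Finally,

$$|\pi_k|=\sum_{j=1}^k r_{j+1}\cdots r_k\frac{\gamma_j}{G_j}\ge\gamma_{k+1}\sum_{j=1}^k\frac{r_{j+1}\cdots r_k}{G_j},$$

which proves (2.7). □

**Theorem 2.4.** *Suppose that assumption 2.1 holds and that $r_k\in[r,1]$ for $k\ge2$, where $0\le r\le1$. Then, for all $k,N\ge1$,*

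$$f(x_{k+N})\le\frac{\kappa}{\kappa+Q_N^2}\,f(x_k),\qquad Q_N=\sum_{i=0}^{N-1}r^{i/2}.\tag{2.9}$$

*In particular, for $0<\varepsilon<1$, the inequality $f(x_k)\le\varepsilon f(x_1)$ is reached within*

$$\chi\,\big(2+8\log(1/\varepsilon)\big)\quad\text{iterations},\qquad \chi=\max\{\sqrt\kappa,\,(1-r)\kappa\}.\tag{2.10}$$

*Proof.* There is nothing to prove if the method has terminated, so let $g_{k+N}\ne0$. By (2.7) and $G_j\le La_j$,

$$E_{k+N}\sum_{j=k}^{k+N-1}\frac{r^{k+N-1-j}}{a_j}\le\kappa.$$

The $a_j$ in this sum add up to $E_k-E_{k+N}$. The Cauchy–Schwarz inequality therefore gives $E_{k+N}Q_N^2\le\kappa(E_k-E_{k+N})$, which is (2.9).

Now take $N=\lceil\kappa/\chi\rceil$, so that $(1-r)(N-1)\le1$ and $N\le2\sqrt\kappa$. Since $r^{i/2}\ge1-i(1-r)$, we have $Q_N\ge N/2$. Each block of $N$ steps thus multiplies $f$ by at most

$$\big(1+N^2/(4\kappa)\big)^{-1}\le\exp\big(-N^2/(8\kappa)\big).$$

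Hence $N+8(\kappa/N)\log(1/\varepsilon)$ steps suffice, and (2.10) follows. □

The ratios in this theorem may be chosen arbitrarily, with full knowledge of the iterates. The $\sqrt\kappa$ bound therefore survives any sequence of reductions of $\beta_k^{DY}$ of relative size at most $\kappa^{-1/2}$.

Since $w_{k-1}\ge0$ means that $\beta_k^{HS}\ge\beta_k^{DY}$, lemma 2.2 also covers capped versions of the hybrid method recommended in [7].

**Corollary 2.5.** *Under assumption 2.1, for $0\le r\le1$, the method with $\beta_k=\max\{0,\min\{\beta_k^{HS},r\beta_k^{DY}\}\}$ coincides with the method $r_k\equiv r$.*

## 3. The limiting behavior for a fixed ratio

Fix $r\in(0,1)$ and a symmetric positive definite matrix $A$. A *state* is a pair $z=(x,p)$ with $x^TAp=-1$. For a state put

$$g=Ax,\qquad a=1/p^TAp,\qquad x^+=x+ap,\qquad g^+=Ax^+,$$

and define

$$T(z)=\frac{\|x^+\|_A}{\sqrt a},\qquad w(z)=-\frac{g^Tg^+}{a},\qquad \Phi(z)=T(z)^{1-r}\max\{w(z),0\}^r.$$

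These functions are continuous. If $T(z)>0$, one step of (2.1) leads to the state

$$Mz=\big(x^+,\;rp-g^+/\|g^+\|^2\big),$$

and $M$ is continuous at $z$. The scaling $(x,p)\mapsto(\tau x,p/\tau)$, $\tau>0$, commutes with $M$ and leaves $T$, $w$ and $\Phi$ unchanged.

Along an orbit $z_{k+1}=Mz_k$ we use the notation of section 2, so that $T_k^2=E_{k+1}/a_k$. The proof of (2.3) did not use $d_1=-g_1$, so (2.3) holds along every orbit.

Akaike's analysis rests on a quantity that increases along the iteration. The following lemma supplies such a quantity for $0<r<1$.

**Lemma 3.1.** *Let $T(z_1)>0$ and $w(z_1)\ge0$. Then the orbit of $z_1$ is infinite, and $\Phi_k=\Phi(z_k)$ is nondecreasing and is positive for $k\ge2$.*

*If $\Phi_k$ is constant, then $A$ has eigenvalues $\lambda'<\lambda''$ such that, with*

$$\rho=\rho(r,\lambda''/\lambda'),\qquad \alpha=\frac{2(1+r\rho^2)}{\lambda'+\lambda''},\tag{3.1}$$

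*we have for all $k$*

$$\frac{E_{k+1}}{E_k}=\frac{G_{k+1}}{G_k}=\rho^2,\qquad \frac{a_k}{G_k}=\alpha,\qquad w_k=\frac{r\rho^2}{\alpha}.\tag{3.2}$$

*Moreover, $x_1$ is then a sum of eigenvectors for $\lambda'$ and $\lambda''$, with squared $A$-norms $(1+\rho)E_1/2$ and $(1-\rho)E_1/2$, respectively.*

*Proof.* By (2.3) and the weighted arithmetic–geometric mean inequality,

$$w_k=rw_{k-1}+(1-r)\,rm_k\ge w_{k-1}^r(rm_k)^{1-r}.\tag{3.3}$$

If $T_{k-1}>0$ and $w_{k-1}\ge0$, then $m_k>0$. Hence $w_k>0$, which forces $g_{k+1}\ne0$ and $T_k>0$. So the orbit is infinite.

Let $u_k=p_k+x_k/E_k$. By (2.2),

$$u_k^TAp_{k-1}=p_k^TAp_{k-1},\qquad \|u_k\|_A^2=\frac1{a_k}-\frac1{E_k}=\frac{E_{k+1}}{a_kE_k}.$$

From (2.3) and the Cauchy–Schwarz inequality,

$$\frac{w_k}{rm_k}=-a_{k-1}u_k^TAp_{k-1}\le\sqrt{a_{k-1}}\,\|u_k\|_A=\frac{T_k}{T_{k-1}}.\tag{3.4}$$

If $w_{k-1}=0$, then $\Phi_{k-1}=0<\Phi_k$. Otherwise (3.3) and (3.4) give

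$$\frac{\Phi_k}{\Phi_{k-1}}\ge\Big(\frac{w_k}{rm_k}\Big)^{1-r}\Big(\frac{w_k}{w_{k-1}}\Big)^r\ge1.$$

Suppose now that $\Phi_k$ is constant. Equality then holds in (3.3) and (3.4) for all $k\ge2$, so

$$w_{k-1}=rm_k=w_k,\qquad T_k=T_{k-1},\qquad u_k=-p_{k-1}.$$

It follows that $E_{k+1}/E_k=T_k^2/(1+T_k^2)$ is a constant $\rho^2\in(0,1)$, and that $a_k/a_{k-1}=\rho^2$. Also

$$x_{k+1}=x_k-a_k(x_k/E_k+p_{k-1})=\rho^2x_k-\rho^2(x_k-x_{k-1})=\rho^2x_{k-1}.$$

Together with the constancy of $m_k$, this yields (3.2) for some $\alpha>0$.

Multiplying the first equation of (2.1) by $a_k$, we find

$$Cx_k=x_{k+1}+r\rho^2x_{k-1}=(1+r)\rho^2x_{k-1}\quad(k\ge2),\qquad C=(1+r\rho^2)I-\alpha A.$$

Since $x_3=\rho^2x_1$, we get $Cx_1=(1+r)x_2$ and $Cx_2=(1+r)\rho^2x_1$. The vectors $v_\pm=(\rho x_1\pm x_2)/(2\rho)$ therefore satisfy

$$Cv_\pm=\pm(1+r)\rho\,v_\pm,\qquad v_++v_-=x_1.$$

As $x_1^TAx_2=E_2=\rho^2E_1$, their squared $A$-norms are $(1\pm\rho)E_1/2>0$. So they are eigenvectors of $A$, with eigenvalues

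$$\lambda'=(1-\rho)(1-r\rho)/\alpha,\qquad \lambda''=(1+\rho)(1+r\rho)/\alpha.\tag{3.5}$$

The ratio and the sum of these equations give (3.1). □

We call a state *stationary* if $\Phi$ is positive and constant along its orbit. By the lemma, $T$, $w$ and $\Phi$ take only finitely many values on stationary states. This fails for steepest descent, which has a continuum of two-cycles with different rates.

The lemma controls the local behavior on general functions.

**Assumption 3.2.** $f$ is twice continuously differentiable near a point $x^*$, at which $g(x^*)=0$ and $A=\nabla^2f(x^*)$ is positive definite.

**Theorem 3.3.** *Suppose that assumption 3.2 holds. Let the method (1.1)–(1.3), with ratios in $[0,1]$, generate an infinite sequence such that*

$$x_k\to x^*,\qquad r_k\to r\in(0,1),\qquad l_k\to0.$$

*Then the limit*

$$\rho^2=\lim_{k\to\infty}\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}\tag{3.6}$$

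*exists. Either $\rho=0$, or $A$ has eigenvalues $\lambda'<\lambda''$ such that*

$$\rho=\rho(r,\lambda''/\lambda'),\qquad \alpha_k\to\frac{2(1+r\rho^2)}{\lambda'+\lambda''},\qquad \beta_k\to r\rho^2.\tag{3.7}$$

*Proof.* Take $x^*=0$. Define $p_k=d_k/(-g_k^Td_k)$ and $a_k=-\alpha_kg_k^Td_k$, and define $w_k$ and $m_k$ as before. As in [7], formulas (1.1) and (1.2) give

$$p_k=\xi_kp_{k-1}-\nu_k\frac{g_k}{G_k},\qquad \xi_k=\frac{r_k}{1+(r_k-1)l_{k-1}},\qquad \nu_k=1-\xi_kl_{k-1}=\frac{G_k}{-g_k^Td_k}>0.\tag{3.8}$$

Thus $\xi_k\to r$ and $\nu_k\to1$. Squaring (3.8) gives

$$\|p_k\|^2=\xi_k^2\|p_{k-1}\|^2+(1-\xi_k^2l_{k-1}^2)/G_k.$$

Near $0$, the quantities $\|g(x)\|^2$, $f(x)-f(0)$ and $\|x\|^2$ are comparable. Since $f(x_k)$ decreases, $G_k/G_j$ is bounded for $k\ge j$. Summing a geometric series, we see that $G_k\|p_k\|^2$ is bounded. Hence the pairs

$$\hat z_k=\big(x_k/\|x_k\|,\ \|x_k\|p_k\big)$$

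are bounded. Each of their limit points is a state, because $g_k=Ax_k+o(\|x_k\|)$. We call these the *limit states*.

We have $y_k=a_kA_kp_k$, where the averaged Hessians $A_k$ tend to $A$, and $a_kp_k^TA_kp_k=1-l_k$. So if $\hat z_k\to z$ along a subsequence, then along it

$$a_k/\|x_k\|^2\to a,\qquad x_{k+1}/\|x_k\|\to x^+,\qquad g_{k+1}/\|x_k\|\to g^+.$$

In particular, $w_k\to w(z)$ and $T_k:=\|x_{k+1}\|_A/\sqrt{a_k}\to T(z)$. There are two cases.

- If $T(z)>0$, then $\hat z_{k+1}$ tends to $Mz$, rescaled.
- If $T(z)=0$, then $w_k\to0$, $m_{k+1}\to0$ and $\|x_{k+1}\|p_k\to0$. By (3.8), every limit of $\hat z_{k+1}$ has the form $(x',-Ax'/\|Ax'\|^2)$, and $w$ vanishes at such a state. So $w_{k+1}\to0$.

Using (2.3) in the first case, we conclude that along the whole sequence

$$w_{k+1}=rw_k+r(1-r)m_{k+1}+o(1).$$

Since $w_k$ is bounded and $r<1$, it follows that $\liminf w_k\ge0$. Thus lemma 3.1 applies to every limit state with $T>0$.

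If $T_k\to0$, then (3.6) holds with $\rho=0$. Otherwise put $\Phi_k=T_k^{1-r}\max\{w_k,0\}^r$. The two cases above and lemma 3.1 show that

$$\limsup\Phi_k>0,\qquad \liminf(\Phi_{k+1}-\Phi_k)\ge0.\tag{3.9}$$

We show that $\Phi_k$ converges, by an argument that is standard for asymptotic pseudotrajectories [2]. If it does not, choose

$$\liminf\Phi_k<\phi'<\phi<\limsup\Phi_k$$

such that $\phi$ is not the value of $\Phi$ at a stationary state. There are infinitely many $k$ such that $\Phi_k\ge\phi$ and the following terms stay below $\phi$ until they fall below $\phi'$. By (3.9), the number of steps in such a descent tends to infinity. A limit state $z$ along these $k$ therefore satisfies

$$\Phi(z)\ge\phi\ge\Phi(M^jz)\qquad\text{for all }j\ge1.$$

By lemma 3.1, $z$ is stationary with value $\phi$, a contradiction.

So $\Phi_k$ has a positive limit, and every limit state is stationary. The bounded sequence $(T_k,w_k)$ then has finitely many limit points, and its successive differences tend to zero. Hence it converges. By (3.2) and (3.5), its limit determines $\rho$, $\alpha$, $\lambda'$ and $\lambda''$. Now (3.6) and (3.7) follow from (3.2) and the identities

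$$\alpha_k=\frac{\nu_ka_k}{G_k},\qquad \beta_k=\frac{r_k\nu_{k-1}}{1-l_{k-1}}\,\frac{G_k}{G_{k-1}}.\qquad\square$$

For a uniformly convex function, $\liminf\|g_k\|=0$ and the monotonicity of $f(x_k)$ imply $x_k\to x^*$. The convergence theorem of [7] therefore gives the following.

**Corollary 3.4.** *Let $f\in C^2(\mathbb R^n)$ be uniformly convex, and let $\kappa^*$ be the condition number of its Hessian at the minimizer. Consider the method (1.1)–(1.3) with $r_k\equiv r\in(0,1)$ and $l_k\to0$. Either it terminates, or the limit (3.6) exists and $\rho\le\rho(r,\kappa^*)$.*

## 4. Optimality of the bound in (2.10)

We return to quadratics and identify the pair $(\lambda',\lambda'')$. For steepest descent it is enough to note that an extreme component of the gradient never vanishes. Here each component obeys a second-order recurrence, and it might follow the rapidly decaying solution without ever vanishing. The next lemma excludes this.

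**Lemma 4.1.** *Suppose that assumption 2.1 holds, that $r_k\equiv r\in(0,1)$, and that $g_1\ne0$ is not an eigenvector of $A$. Then the method does not terminate, and there is $c_0>0$ such that for all $k\ge2$*

$$\gamma_k\gamma_{k+1}\ge c_0r^ka_k\quad\text{if }\lambda=\mu,\qquad -\gamma_k\gamma_{k+1}\ge c_0r^ka_k\quad\text{if }\lambda=L.\tag{4.1}$$

*Proof.* We have $g_2\ne0$ and $w_1=0$, so lemma 3.1 excludes termination.

For $\lambda=\mu$, relation (2.8) gives $Z_k\ge r^{k-1}(1-r)K_1$, where $K_1>0$. On the other hand, by (2.4) and lemma 2.3,

$$\mu a_kZ_k=\gamma_{k+1}(\gamma_k-\gamma_{k+1})\le\gamma_k\gamma_{k+1}.$$

For $\lambda=L$, put

$$H_k=h_k^T(LI-A)h_k\ge0,\qquad Y_k=-\gamma_k\gamma_{k+1}/a_k.$$

The last expression in (2.5) gives

$$g_k^TU_k=-\gamma_kw_k-\frac{\gamma_{k+1}G_k}{a_k},\qquad g_k^TU_{k-1}=\gamma_kw_{k-1}+\frac{\gamma_{k-1}G_k}{a_{k-1}}.$$

Hence (2.6) with $B=I$, together with (2.3), yields $H_1=Y_1$ and

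$$Y_k-rY_{k-1}=H_k-r^2H_{k-1}+r(1-r)\gamma_k^2/a_{k-1}\qquad(k\ge2).$$

Since $r^2H_{k-1}\le rH_{k-1}$, induction gives

$$Y_k\ge Y_k-H_k\ge r^{k-1}(1-r)\gamma_2^2/a_1.$$

Finally, $\gamma_2=1-\alpha_1L<0$, because $1/\alpha_1=g_1^TAg_1/G_1<L$. □

We shall use Poincaré's theorem [9] in the following form. Suppose that the coefficients of a second-order linear recurrence converge, and that the roots of the limiting characteristic polynomial have different moduli. Then, for any solution with nonzero terms, the ratio of successive terms tends to one of these roots.

**Theorem 4.2.** *Suppose that assumption 2.1 holds, that $r_k\equiv r\in(0,1)$, and that $g_1\ne0$ is not an eigenvector of $A$. Take for $\mu$ and $L$ the smallest and largest eigenvalues whose eigenspaces are not orthogonal to $g_1$, and let $\rho=\rho(r,L/\mu)$. Then the method does not terminate, and*

$$\frac{f(x_{k+1})}{f(x_k)}\to\rho^2,\qquad \alpha_k\to\frac{2(1+r\rho^2)}{\mu+L},\qquad \beta_k\to r\rho^2.\tag{4.2}$$

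*Further, if $v_\mu$ and $v_L$ are the projections of $x_1$ on the two extreme eigenspaces, scaled to unit $A$-norm, then*

$$\frac{x_k}{\|x_k\|_A}=\sqrt{\frac{1+\rho}2}\;v_\mu+(-1)^{k-1}\sqrt{\frac{1-\rho}2}\;v_L+o(1).\tag{4.3}$$

*Proof.* The iterates stay in the span of the projections of $g_1$ on the eigenspaces, so we restrict $A$ to this span. Its extreme eigenvalues there are $\mu$ and $L$.

The sequence is infinite by lemma 4.1 and tends to $0$ by theorem 2.4. Exact steps satisfy (1.3) for $\delta\le1/2$, so theorem 3.3 applies. Since $\Phi_k\ge\Phi_2>0$ and $w_k$ is bounded, $T_k$ does not tend to zero. Thus (3.7) holds for some pair $\lambda'<\lambda''$. For the moment, let $\rho$ and $\alpha$ denote the numbers (3.1) for this pair.

Assume that $\lambda\in\{\mu,L\}$ lies outside $[\lambda',\lambda'']$. By (2.4),

$$\gamma_{k+1}=(1+b_k-\lambda\alpha_k)\gamma_k-b_k\gamma_{k-1},\qquad b_k=ra_k/a_{k-1}\to r\rho^2.$$

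The limiting characteristic polynomial is

$$\zeta^2-(1+r\rho^2-\lambda\alpha)\zeta+r\rho^2.$$

By (3.5), $|1+r\rho^2-\lambda\alpha|>(1+r)\rho$. The roots are therefore real, with $|\zeta_1|>\rho$ and $|\zeta_2|<r\rho$. The $\gamma_k$ are nonzero by lemma 4.1, so $\gamma_{k+1}/\gamma_k$ tends to $\zeta_1$ or to $\zeta_2$.

The first is impossible, since $|\gamma_k|$ is at most a constant times $\|g_k\|$ and $\|g_k\|^{1/k}\to\rho$. The second is also impossible, since (4.1) and $a_k^{1/k}\to\rho^2$ would give $\zeta_2^2\ge r\rho^2>r^2\rho^2$. Hence $(\lambda',\lambda'')=(\mu,L)$, which proves (4.2).

Every limit state is stationary for this pair, so lemma 3.1 gives the sizes of the components in (4.3). Their signs are those of $\gamma_k$, which is positive for $\lambda=\mu$ and alternates for $\lambda=L$. □

In the limit the method is the heavy-ball iteration

$$x_{k+1}=x_k-\frac{2(1+b)}{\mu+L}\,g_k+b\,(x_k-x_{k-1}),\qquad b=r\rho^2.$$

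As $r\uparrow1$, these coefficients tend to Polyak's optimal ones [18], although the method is never given $\mu$ or $L$.

We can now compare the two bounds. By (1.5), the product $(1-\rho)(1-r\rho)$ lies between $1/\kappa$ and $4/\kappa$. The factor $1-r\rho$ lies between $\max\{1-r,1-\rho\}$ and twice this number. Consequently

$$\frac1{2\chi}\le1-\rho(r,\kappa)\le\frac4\chi.\tag{4.4}$$

If $\kappa\ge64$, then $\rho\ge1/2$ and $\log(1/\rho)\le8/\chi$. This gives the following statement.

**Corollary 4.3.** *Under the hypotheses of theorem 4.2, with $\kappa=L/\mu\ge64$, the number of iterations needed to reach $f(x_k)\le\varepsilon f(x_1)$ is at least $(1/16-o(1))\,\chi\log(1/\varepsilon)$ as $\varepsilon\to0$.*

So (2.10) is attained up to an absolute constant on each such problem, even for $n=2$. A fixed fraction $r\in(0,1)$ keeps the order $\sqrt\kappa$ precisely when $1-r=O(\kappa^{-1/2})$.

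## 5. Ratios outside the interval (1.4)

The examples in [5,7] show that a constant ratio outside (1.4) can fail. We show that failure is typical, beginning with the right endpoint.

**Theorem 5.1.** *Suppose that assumption 2.1 holds and that $r_k\ge r>1$ for all $k\ge2$. If $g_1\ne0$ is not an eigenvector of $A$, then the iterates converge to a point that is not the minimizer.*

*Proof.* We have $m_2>0$. By (2.3) and induction,

$$-w_k\ge r^{k-1}(r-1)m_2\qquad(k\ge2).$$

In particular, no gradient vanishes. Since $-w_ka_k=g_{k+1}^Tg_k\le LE_k$, we obtain

$$\frac{a_k}{E_k}=1-\frac{E_{k+1}}{E_k}=O(r^{-k}).$$

The product of the positive numbers $E_{k+1}/E_k$ thus has a positive limit. The steps $\|x_{k+1}-x_k\|_A=\sqrt{a_k}$ are summable, so $x_k$ converges. □

For the left endpoint, the example in [7] uses the unit Hessian, steps with constant $l_k$, and a first direction sufficiently close to orthogonal to $g_1$. We keep its line search and its freedom in $d_1$, and remove the other two restrictions.

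**Theorem 5.2.** *Let $f(x)=\frac12x^TAx$, with $A$ symmetric positive definite and $n\ge2$. Let the steps satisfy $l_k\equiv l\in(-1,1)$, and let $r_k\equiv r$, where*

$$1+(r-1)l>0,\qquad r\notin\Big[-\frac{1-l}{1+l},\,1\Big].\tag{5.1}$$

*Start (1.1) from an arbitrary descent direction $d_1$. Then all directions are descent directions. For Lebesgue almost every pair $(x_1,d_1)$ with $g_1^Td_1<0$, the iterates converge to a point that is not the minimizer.*

*Proof.* Formula (3.8) holds with constants $\xi$ and $\nu$, and (5.1) gives $\nu>0$ and $|\xi|>1$. The first of these inequalities gives descent. The iterates depend on $d_1$ only through $p_1$.

Let $\Sigma_t$ be the set of pairs of nonzero vectors with $x^TAp=-t$. Let $\omega_t$ be surface measure on $\Sigma_t$, divided by the norm of the gradient of $x^TAp$ in $\mathbb R^{2n}$. By the coarea formula, $\omega_t$ can be computed in two ways. We may fix $p$ and use hyperplane measure in $x$ divided by $\|Ap\|$, or fix $x$ and use hyperplane measure in $p$ divided by $\|Ax\|$.

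One iteration is the composition of two injective maps:

$$(x,p)\mapsto\Big(x+\frac{1-l}{p^TAp}\,p,\ p\Big),\qquad (x,p)\mapsto\Big(x,\ \xi p-\nu\frac{Ax}{\|Ax\|^2}\Big).$$

The first is a translation for fixed $p$, and it carries $\omega_1$ to $\omega_l$. The second maps $\Sigma_l$ to $\Sigma_1$, and for fixed $x$ it multiplies hyperplane measure by $|\xi|^{n-1}$. So one iteration multiplies $\omega_1$ by $|\xi|^{n-1}$. Termination is possible only if $l=0$ and $p$ is parallel to $x$. We discard this null set and its preimages.

Write $(x,p)=(\tau\hat x,\hat p/\tau)$ with $\|\hat x\|=1$. Then $\omega_1$ is the product of $d\tau/\tau$ and a measure $\hat\omega$ on the normalized states, and

$$\hat\omega\{\|\hat p\|\le R\}=O(R^{n-1}).$$

The iteration commutes with scaling, so the induced map on normalized states also multiplies $\hat\omega$ by $|\xi|^{n-1}$. Hence the normalized initial states for which

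$$\|x_{k+1}\|\,\|p_{k+1}\|\le|\xi|^{k/2}$$

form a set of measure $O(|\xi|^{-(n-1)k/2})$. By the Borel–Cantelli lemma, for almost every initial state this inequality holds only finitely often. For such a state,

$$1-\frac{E_{k+1}}{E_k}=\frac{1-l^2}{E_k\,p_k^TAp_k}=O(|\xi|^{-k}).$$

Since $\|x_{k+1}-x_k\|_A^2=\frac{1-l}{1+l}(E_k-E_{k+1})$, we conclude as in theorem 5.1. □

For every $r\notin[-c,1]$, some $l\in[0,\sigma]$ satisfies (5.1). If $|r|>1$, take $l=0$. If $-1\le r<-c$, take $l$ slightly larger than $(1+r)/(1-r)$. These steps satisfy the strong Wolfe conditions when $\delta\le1/2$. Thus every strictly convex quadratic in at least two variables, with almost any initial pair, is a counterexample of the kind constructed in [7].

## 6. Conclusions and discussions

On strictly convex quadratics with exact line searches, we now know the asymptotic behavior of the method $\beta_k=r\beta_k^{DY}$ for every constant $r>0$. Suppose that the first step does not reach the minimizer. For $0<r<1$ the method converges at exactly the rate (1.5), with $\kappa$ taken over the eigenvalues present in $g_1$. For $r=1$ it terminates, and for $r>1$ it stalls away from the solution. The upper bound on the rate carries over to nondegenerate minimizers of $C^2$ functions when the line search is asymptotically exact.

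Several questions remain.

1. For variable ratios in $[r,1]$ we have the correct order of the iteration count. We have not shown that $\rho(r,\kappa)$ is the worst possible rate.
2. We give no rate for negative ratios inside (1.4), where the inequality in (3.3) is not available. Theorem 5.2 also says nothing about the particular choice $d_1=-g_1$ when $r$ is negative.
3. For nonquadratic functions we have not determined which pair of eigenvalues occurs in (3.7).
4. Our rates require $l_k\to0$. The effect of a fixed line search tolerance on (1.5) is not known.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959) 1–16.

[2] M. Benaïm, Dynamics of stochastic approximation algorithms, in: *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709 (Springer, Berlin, 1999) pp. 1–68.

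[3] M.J. Colbrook, G. Stepaniants and A. Townsend, A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics, arXiv:2609.04659 (2026).

[4] Y.H. Dai and X.Q. Yang, A new gradient method with an optimal stepsize property, Comput. Optim. Appl. 33 (2006) 73–88.

[5] Y.H. Dai and Y. Yuan, Convergence properties of the conjugate descent method, Adv. Math. (China) 25(6) (1996) 552–562.

[6] Y.H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM J. Optim. 10 (1999) 177–182.

[7] Y.H. Dai and Y. Yuan, An efficient hybrid conjugate gradient method for unconstrained optimization, Ann. Oper. Res. 103 (2001) 33–47.

[8] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530 (2023).

[9] S. Elaydi, *An Introduction to Difference Equations*, 3rd ed. (Springer, New York, 2005).

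[10] G.E. Forsythe, On the asymptotic directions of the s-dimensional optimum gradient method, Numer. Math. 11 (1968) 57–76.

[11] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim. 2 (1992) 21–42.

[12] G.H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications* (Princeton University Press, Princeton, 2010).

[13] R. Haycroft, L. Pronzato, H.P. Wynn and A. Zhigljavsky, Studying convergence of gradient algorithms via optimal experimental design theory, in: *Optimal Design and Related Areas in Optimization and Statistics* (Springer, New York, 2009) pp. 13–37.

[14] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49 (1952) 409–436.

[15] L.R. Lucambio Pérez and L.F. Prudente, Nonlinear conjugate gradient methods for vector optimization, SIAM J. Optim. 28 (2018) 2690–2720.

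[16] L.R. Lucambio Pérez and L.F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617 (2026).

[17] G. Meurant and P. Tichý, Approximating the extreme Ritz values and upper bounds for the A-norm of the error in CG, Numer. Algorithms 82 (2019) 937–968.

[18] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4(5) (1964) 1–17.

[19] M.J.D. Powell, Some convergence properties of the conjugate gradient method, Math. Programming 11 (1976) 42–49.
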